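# When does the Monge–Ampère residual have spurious local minima?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem for $\det D^2u=f$, with $f$ continuous and positive up to the boundary, can be approached by minimizing the squared $L^2$ norm of the residual over functions with the prescribed boundary values. We ask whether this functional has local minimizers that do not solve the equation when convexity is not imposed. The answer depends on the dimension. On a smooth, bounded, simply connected planar domain, every $C^3$ critical point either solves the equation or is a saddle of infinite index. On every smooth uniformly convex domain in dimension $d\ge3$, there are smooth data for which the problem has a smooth convex solution while the functional has a spurious strict local minimizer in the $C^2$ topology. In fact, every smooth uniformly convex function vanishing on the boundary is the residual of such a minimizer for suitable data. Explicit examples include a quadratic polynomial on the ball and a family of domains with $f\equiv1$.

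## 1. Introduction

A descent method can leave a saddle point, but it can be trapped by a local minimizer. To assess a least-squares formulation of a differential equation, one therefore needs to know the type of its critical points as well as whether they exist. We study this for the problem

$$
\det D^2u=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad u=\varphi\quad\text{on }\partial\Omega, \tag{1}
$$

and the functional

$$
J(u):=\frac12\int_\Omega(\det D^2u-f)^2\,dx,
$$

defined on $C^2(\overline\Omega)$ functions with trace $\varphi$. We assume that $f\in C(\overline\Omega)$ and $\lambda:=\min f>0$. A critical point or local minimizer is *spurious* if its residual $r:=\det D^2u-f$ is not identically zero. Local minimality refers to the $C^2$ norm.

Esteve-Yagüe, Tsai and Osher [4, Section 5.1] prove, on the unit square and for $f\in L^2$, that uniformly convex $C^3$ critical points of $J$ solve the equation. They also exhibit a degenerate spurious critical point on the disk. Their proof solves a Dirichlet problem for the linearized operator, and they note that this step is no longer assured when the Hessian is indefinite. Trial functions without a convexity constraint can have indefinite Hessians, which leads to three questions.

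---

**Q1:** *Can $J$ have a spurious local minimizer when (1) has a smooth convex solution?*

**Q2:** *Which residuals occur at spurious critical points and local minimizers?*

**Q3:** *Which conditions on the domain or the trial class exclude them?*

---

### Two motivating examples

The example in [4] is $u=0$ on the unit disk, with $f\equiv1$ and $\varphi=0$. Set $v(x)=\frac12(|x|^2-1)$. Then $J(tv)=\frac\pi2(t^2-1)^2$, so the loss decreases on both sides of $t=0$. This critical point is unstable.

Now let $\Omega$ be the unit ball in $\mathbb R^3$, and take

$$
u(x)=\tfrac12\bigl(x_1^2-2x_2^2-2x_3^2\bigr),\qquad f(x)=5-|x|^2,\qquad \varphi=u|_{\partial\Omega}. \tag{2}
$$

The residual is $r=|x|^2-1$. It vanishes on the boundary and is annihilated by the linearized operator $4\partial_1^2-2\partial_2^2-2\partial_3^2$, so $u$ is critical. Since $r<0$ in $\Omega$, the determinant is too small. Along the same variation $v$, however,

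$$
\det D^2(u+tv)=4-3t^2+t^3,
$$

and a small step in either direction makes it smaller still. Example 2 shows that every sufficiently small nonzero variation increases the loss.

The second example uses a symmetric matrix that is indefinite and has positive determinant. Such matrices exist exactly when $d\ge3$.

### Relation to existing work and contributions

The closest earlier result is the theorem of [4] described above. Analyses of least-squares methods for (1) usually enforce convexity, as in [2], or work near the convex solution, as in the local convergence theory of Peruso and Sorella [9] for a splitting formulation. Neural network losses can have spurious minima created by the parameterization [12]. The minima considered here are present before any parameterization is chosen.

The Euler–Lagrange equation of $J$ is $\operatorname{cof}D^2u:D^2r=0$. Fourth-order equations of this form have been studied for convex functions, notably by Trudinger and Wang [13]. For planar maps $w$ that need not be gradients, Guerra and Tione [6] prove that Lipschitz critical points of $\int g(\det Dw)$, with $g$ strictly convex, have constant Jacobian. Nonuniqueness in hyperbolic Dirichlet problems is classical [7] and explains why (2) is critical, but it does not explain its stability. To our knowledge, spurious local minimizers of $J$ have not been identified before.

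The main results are as follows.

- **The plane (Theorem 1).** On a smooth, bounded, simply connected domain, a spurious $C^3$ critical point satisfies $r\le-\lambda$ everywhere and has infinitely many unstable directions. Every $C^3$ local minimizer therefore solves the equation. No convexity is assumed.
- **Higher dimensions (Theorem 2).** Let $d\ge3$ and let $\Omega$ be smooth and uniformly convex. Every smooth uniformly convex function vanishing on $\partial\Omega$ is the residual of a strict local minimizer, for suitable smooth data that admit a smooth convex solution. Example 3 gives spurious minimizers with $f\equiv1$ on particular domains.
- **Sufficient conditions (Proposition 3).** In every dimension, one flat boundary point excludes spurious $C^3$ critical points if a uniformly convex $C^2(\overline\Omega)$ solution exists. On smooth uniformly convex domains, a convexity constraint excludes spurious $C^3$ local minimizers.

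The integration by parts in Lemma 2 is of the kind used for Hessian integrals by Reilly [11] and Wang [14]. Lemma 3 adapts Radó's nodal counting argument [10].

## 2. Residual calculus without convexity

### 2.1. Admissible variations and the natural boundary condition

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with connected boundary. We assume that $\partial\Omega$ is smooth outside a closed set of surface measure zero. The remaining boundary points are called *regular*, and they are dense in $\partial\Omega$. Elements of $C^k(\overline\Omega)$ are restrictions of $C^k$ functions on $\mathbb R^d$.

A function is *uniformly convex* if its Hessian is positive definite on $\overline\Omega$. A smooth domain is uniformly convex if its principal curvatures are positive. Such a domain carries a smooth uniformly convex function vanishing on its boundary. On it, (1) has a unique convex solution in $C^\infty(\overline\Omega)$ whenever $f>0$ and $\varphi$ are smooth [3].

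The space of variations is $X:=\{v\in C^2(\overline\Omega):v=0\text{ on }\partial\Omega\}$. Write $U:=\operatorname{cof}D^2u$. This matrix is symmetric, its rows are divergence free, and

$$
DJ(u)[v]=\int_\Omega r\,U:D^2v\,dx .
$$

For a relatively open set $G\subset\overline\Omega$, we say that $u$ is *stationary in $G$* if $DJ(u)[v]=0$ for every $v\in X$ whose Hessian vanishes outside a compact subset of $G$. A critical point is stationary in every $G$. The outward unit normal is denoted by $\nu$.

**Lemma 1 (Local consequences of stationarity).** *Let $u\in C^3(\overline\Omega)$ be stationary in $G$.*

*(i) At every regular point of $G\cap\partial\Omega$ we have $r\,U\nu\cdot\nu=0$.*

*(ii) If $U$ is definite on $G$, then $r\in H^1_{\rm loc}(G\cap\Omega)$, and*

$$
\int_{G\cap\Omega}U\nabla r\cdot\nabla v\,dx=0 \tag{3}
$$

*for every $v\in H^1(\Omega)$ with compact support in $\Omega$ whose gradient vanishes outside a compact subset of $G\cap\Omega$.*

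*Proof.* (i) Let $\sigma$ be the distance to $\partial\Omega$, and let $g$ be smooth and supported near the given point. Choose $\eta\in C_c^\infty([0,1))$ with $\eta(0)=0$ and $\eta'(0)=1$. The function $v_\varepsilon:=\varepsilon\,\eta(\sigma/\varepsilon)\,g$ belongs to $X$ and vanishes for $\sigma\ge\varepsilon$. Its Hessian is

$$
D^2v_\varepsilon=\frac{\eta''g}{\varepsilon}\,\nabla\sigma\otimes\nabla\sigma
+\eta'\bigl(gD^2\sigma+\nabla\sigma\otimes\nabla g+\nabla g\otimes\nabla\sigma\bigr)+\varepsilon\eta\,D^2g . \tag{4}
$$

Since $\int_0^1\eta''=-1$, we obtain $0=DJ(u)[v_\varepsilon]\to-\int_{\partial\Omega}g\,r\,U\nu\cdot\nu$. As $g$ is arbitrary, (i) follows.

(ii) Let $\chi_\varepsilon$ be a standard mollifier, set $r_\varepsilon:=r*\chi_\varepsilon$, and work on a ball compactly contained in $G\cap\Omega$. Stationarity gives $\partial_{ij}\bigl((U^{ij}r)*\chi_\varepsilon\bigr)=0$. Because $U$ is divergence free,

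$$
\partial_i(U^{ij}\partial_jr_\varepsilon)=\partial_iF^i_\varepsilon,\qquad
F^i_\varepsilon(x):=\partial_{x_j}\int\bigl(U^{ij}(x)-U^{ij}(y)\bigr)r(y)\chi_\varepsilon(x-y)\,dy .
$$

The fields $F_\varepsilon$ are uniformly bounded, since $U$ is Lipschitz and $r$ is bounded. The Caccioppoli inequality bounds $r_\varepsilon$ in $H^1$ on smaller balls. Hence $r\in H^1_{\rm loc}(G\cap\Omega)$.

For $v$ as in the statement and small $\varepsilon$, the function $v*\chi_\varepsilon$ is an allowed variation. Thus

$$
0=\int r\,\nabla\cdot\bigl(U\nabla(v*\chi_\varepsilon)\bigr)\,dx=-\int U\nabla r\cdot\nabla(v*\chi_\varepsilon)\,dx,
$$

and (3) follows in the limit. ∎

### 2.2. Propagation from a definite Hessian

Define the relatively open sets

$$
G_\pm:=\{x\in\overline\Omega:\ r(x)>-\lambda,\ \ \pm D^2u(x)\text{ is positive definite}\}.
$$

A single point in either set forces a critical point to solve the equation.

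**Proposition 1 (Propagation).** *Let $u\in C^3(\overline\Omega)$, and let $G$ be $G_+$ or $G_-$. If $G$ is nonempty and $u$ is stationary in $G$, then $r\equiv0$ and $G=\overline\Omega$.*

*Proof.* Wherever $r>-\lambda$, we have $\det D^2u>0$. It follows that

$$
K_a:=\{x\in G:r(x)\ge a\}
$$

is compact for every $a>-\lambda$. On $G$, the matrix $U=\det D^2u\,(D^2u)^{-1}$ is definite with a fixed sign. Lemma 1(i) and continuity give $r=0$ on $G\cap\partial\Omega$. Hence $G\cap\partial\Omega=K_0\cap\partial\Omega$ is open and closed in $\partial\Omega$, so it is empty or all of $\partial\Omega$.

We apply (3) to functions that equal $\Phi(r)$ on $G$, with $\Phi$ monotone and piecewise linear. The integrand $\Phi'(r)\,U\nabla r\cdot\nabla r$ then has one sign. Any such admissible $v$ therefore has zero gradient, and it vanishes identically because it has compact support.

Suppose that $G\cap\partial\Omega=\emptyset$. For $a>-\lambda$, the function $(r-a)_+\mathbf 1_G$ is supported in $K_a\subset G\cap\Omega$, so it vanishes. This gives $r\le-\lambda$ on $G$, contradicting $G\ne\emptyset$.

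Thus $\partial\Omega\subset G$ and $r=0$ on $\partial\Omega$. The same function with $a>0$ shows that $r\le0$ on $G$. For $-\lambda<b<a<0$, set

$$
v:=\min\{(a-r)_+,\,a-b\}\quad\text{on }G,\qquad v:=a-b\quad\text{on }\overline\Omega\setminus G .
$$

This function equals $a-b$ outside $K_b$ and vanishes near $\partial\Omega$. Its gradient vanishes outside $K_b\cap\{r\le a\}$, which is a compact subset of $G\cap\Omega$. Hence $v\equiv0$, so $G=\overline\Omega$ and $r\ge a$. Letting $a\uparrow0$ gives $r\equiv0$. ∎

## 3. The plane: spurious critical points are saddles

Let $d=2$. At a regular boundary point, write $\tau$ for the unit tangent, $u_{\tau\tau}:=D^2u\,\tau\cdot\tau$, and $\kappa$ for the curvature, which is positive for a disk.

**Theorem 1 (Spurious critical points in the plane).** *Let $d=2$, and let $u\in C^3(\overline\Omega)$ be a spurious critical point of $J$.*

*(i) (Residual) We have $r\le-\lambda$ on $\overline\Omega$, and hence $J(u)\ge\frac12\lambda^2|\Omega|$. Moreover, $u_{\tau\tau}=0$ at every regular boundary point.*

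*(ii) (Instability) If $\kappa>0$ at some regular boundary point, then $D^2J(u)$ is negative definite on subspaces of $X$ of arbitrarily large dimension.*

*In particular, on a smooth, bounded, simply connected planar domain, every $C^3$ local minimizer of $J$ solves (1).*

*Proof.* (i) A symmetric $2\times2$ matrix with positive determinant is definite. Thus $\{r>-\lambda\}=G_+\cup G_-$, and Proposition 1 shows that this set is empty. In particular $r\ne0$ on $\partial\Omega$. Lemma 1(i) then gives $u_{\tau\tau}=U\nu\cdot\nu=0$.

(ii) The second variation is

$$
D^2J(u)[v,v]=\int_\Omega(U:D^2v)^2\,dx+2\int_\Omega r\det D^2v\,dx .
$$

Insert the functions $v_\varepsilon$ from (4), with $g$ supported near a point of positive curvature and nonzero there.

The function $U\nabla\sigma\cdot\nabla\sigma$ is Lipschitz and vanishes on the boundary by (i). It is therefore $O(\varepsilon)$ on the support of $v_\varepsilon$. So $U:D^2v_\varepsilon=O(1)$ on a set of area $O(\varepsilon)$, and the first integral tends to zero.

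Extend $\tau$ and $\kappa$ as the tangent and curvature of the level curves of $\sigma$, so that $D^2\sigma=-\kappa\,\tau\otimes\tau$. In the frame $(\nabla\sigma,\tau)$, formula (4) reads

$$
D^2v_\varepsilon=\begin{pmatrix}\varepsilon^{-1}\eta''g+O(1)&O(1)\\ O(1)&-\kappa\eta'g+O(\varepsilon)\end{pmatrix}.
$$

Thus $\det D^2v_\varepsilon=-\varepsilon^{-1}\kappa g^2\eta'\eta''+O(1)$. Since $\int_0^1\eta'\eta''=-\frac12$,

$$
D^2J(u)[v_\varepsilon,v_\varepsilon]\longrightarrow\int_{\partial\Omega}\kappa\,r\,g^2\,ds<0 .
$$

Taking any finite number of functions $g$ with disjoint supports proves (ii). The final assertion follows because a smooth bounded domain has a boundary point of positive curvature. ∎

The example $u=0$ of [4] attains equality in both bounds of part (i). The theorem does not choose between the two branches of the equation: the convex and concave solutions are both global minimizers. The saddles it describes occur for all smooth boundary values, once $f$ is chosen suitably.

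**Example 1 (Saddles with prescribed boundary values).** Let $\Omega\subset\mathbb R^2$ be smooth and uniformly convex, and let $\varphi$ be smooth. In terms of arc length, $u_{\tau\tau}=\varphi_{ss}+\kappa\,\partial_\nu u$. Choose a smooth $u$ with trace $\varphi$ and $\partial_\nu u=-\varphi_{ss}/\kappa$. Set $f:=\det D^2u+c$, where $c>0$ is large enough that $f>0$. Then $r=-c$, and

$$
DJ(u)[v]=-c\int_{\partial\Omega}u_{\tau\tau}\,\partial_\nu v\,ds=0\qquad\text{for every }v\in X .
$$

## 4. Higher dimensions: spurious local minimizers

In this section $\Omega$ is smooth and uniformly convex.

### 4.1. Convex residuals and local minimality

For symmetric matrices $M$ and $R$, define

$$
T(M,R):=\frac{d}{dt}\Big|_{t=0}\operatorname{cof}(M+tR).
$$

When $M$ is invertible, differentiating $\operatorname{cof}M=(\det M)M^{-1}$ gives

$$
T(M,R)=\det M\,\bigl(\operatorname{tr}(M^{-1}R)\,M^{-1}-M^{-1}RM^{-1}\bigr). \tag{5}
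$$

**Lemma 2 (Weighted variation of the determinant).** *Let $u\in C^2(\overline\Omega)$ and $\rho,v\in X$, and put $e(v):=\det D^2(u+v)-\det D^2u$. Then*

$$
\int_\Omega\rho\,e(v)\,dx=\int_\Omega v\,U:D^2\rho\,dx-\int_0^1(1-s)\int_\Omega T(D^2u+sD^2v,D^2\rho)\nabla v\cdot\nabla v\,dx\,ds . \tag{6}
$$

*Proof.* For $w\in C^2(\overline\Omega)$ and $v_1,v_2\in X$,

$$
\int_\Omega v_1\operatorname{cof}D^2w:D^2v_2\,dx=-\int_\Omega(\operatorname{cof}D^2w)\nabla v_1\cdot\nabla v_2\,dx . \tag{7}
$$

This follows from the divergence theorem for smooth $w$, and by approximation in general. The right side is symmetric in $v_1$ and $v_2$.

Let $w_s:=u+sv$ and $E(s):=\int\rho\det D^2w_s$. By this symmetry, $E'(s)=\int v\operatorname{cof}D^2w_s:D^2\rho$. The second derivative of the determinant is a symmetric bilinear form, so

$$
E''(s)=\int_\Omega v\,T(D^2w_s,D^2\rho):D^2v\,dx=-\int_\Omega T(D^2w_s,D^2\rho)\nabla v\cdot\nabla v\,dx .
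$$

The last equality is the derivative at $t=0$ of (7) with $w=w_s+t\rho$ and $v_1=v_2=v$. Taylor's formula for $E$ gives (6). ∎

**Proposition 2 (Local minimality criterion).** *Let $\rho\in X$ be uniformly convex, and suppose that $u\in C^2(\overline\Omega)$ satisfies*

$$
\det D^2u>0,\qquad \operatorname{tr}\bigl((D^2u)^{-1}D^2\rho\bigr)=0\qquad\text{on }\overline\Omega . \tag{8}
$$

*Set $f:=\det D^2u-\rho$ and $\varphi:=u|_{\partial\Omega}$. Then $f>0$, the residual of $u$ is $\rho$, and there are $c,\delta>0$ such that*

$$
J(u+v)-J(u)\ \ge\ \int_\Omega\rho\,e(v)\,dx\ \ge\ c\int_\Omega|\nabla v|^2\,dx \tag{9}
$$

*for all $v\in X$ with $\|D^2v\|_{L^\infty}\le\delta$. Thus $u$ is a spurious strict local minimizer.*

*Proof.* Convexity gives $\rho<0$ in $\Omega$, so $f>0$ and $J(u)>0$. The first inequality in (9) follows from

$$
J(u+v)-J(u)=\int_\Omega\rho\,e(v)\,dx+\frac12\int_\Omega e(v)^2\,dx .
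$$

By (8), the first term on the right of (6) vanishes. By (5),

$$
-T(D^2u,D^2\rho)=\det D^2u\;(D^2u)^{-1}D^2\rho\,(D^2u)^{-1},
$$

which is positive definite on $\overline\Omega$. By continuity, there are $c,\delta>0$ such that $-T(D^2u+sD^2v,D^2\rho)\ge2cI$ whenever $0\le s\le1$ and $\|D^2v\|_{L^\infty}\le\delta$. Now (6) gives the second inequality. ∎

Conditions (8) force $D^2u$ to be indefinite with positive determinant, so they require $d\ge3$. The equation in (8) is not elliptic as an equation for $\rho$, but it is elliptic as an equation for $u$. This is the reason for the stability, and it suggests prescribing $\rho$ first. For $\rho=|x|^2-1$, the equation says that the local Legendre transform of $u$ is harmonic, a relation used by Lewy [8].

### 4.2. Explicit minimizers

**Example 2 (A quadratic polynomial on the ball).** The function in (2) satisfies (8) with $\rho=|x|^2-1$, because $\det D^2u=4$ and $1-\frac12-\frac12=0$. It is therefore a spurious strict local minimizer, with $J(u)=16\pi/105$.

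It also minimizes $J$ on a large explicit set. In three dimensions, $T(M,2I)=2\bigl((\operatorname{tr}M)I-M\bigr)$. For $w=u+v$, identity (6) gives

$$
J(w)-J(u)=\frac13\int_\Omega\Bigl[\operatorname{diag}(8,2,2)-\bigl(\Delta w\,I-D^2w\bigr)\Bigr]\nabla v\cdot\nabla v\,dx+\frac12\int_\Omega e(v)^2\,dx .
$$

The eigenvalues of $\Delta w\,I-D^2w$ are the sums of pairs of eigenvalues of $D^2w$. Hence $u$ is the unique minimizer among admissible functions for which all these sums are less than $2$ everywhere.

**Example 3 (Constant right-hand side).** Let $d\ge3$, and let $p$ solve

$$
p''=p^2,\qquad p(0)=1,\qquad p'(0)=0 .
$$

Then $p$ is even, $p\ge1$, and $(p')^2=\frac23(p^3-1)$. So $p$ exists on a bounded interval $(-\ell,\ell)$ and tends to infinity at its endpoints. Moreover,

$$
(\log p)''=\tfrac13p+\tfrac23p^{-2}>0 .
$$

The product $\Pi(x):=\prod_ip(x_i)$ therefore has positive definite Hessian on $(-\ell,\ell)^d$. For each $\gamma>1$, the set $\Omega_\gamma:=\{\Pi<\gamma\}$ is a smooth uniformly convex domain.

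Choose nonzero numbers $a_i$ with $\prod_ia_i=1$ and $\sum_ia_i^{-1}=0$. For instance, take a suitable positive multiple of $(-2,-2,d-2,\dots,d-2)$. Let $\psi''=p$, and set

$$
u(x):=\gamma^{-1/d}\sum_{i=1}^da_i\psi(x_i),\qquad \rho:=\Pi/\gamma-1 .
$$

Then $\det D^2u=\Pi/\gamma=1+\rho$ and $\partial_i^2\rho=p(x_i)\Pi/\gamma$. Consequently,

$$
\operatorname{tr}\bigl((D^2u)^{-1}D^2\rho\bigr)=\gamma^{1/d-1}\,\Pi\sum_ia_i^{-1}=0 .
$$

By Proposition 2, $u$ is a spurious strict local minimizer on $\Omega_\gamma$ for $f\equiv1$ and its own boundary values. As $\gamma\downarrow1$, the domains converge after rescaling to a ball. As $\gamma\uparrow\infty$, they exhaust a cube.

### 4.3. Prescribing the domain and the residual

For a general $\rho$, the difficulty in solving (8) is to keep the Hessian invertible throughout the domain. We make $d-2$ of its eigenvalues large. To leading order, the problem then becomes a family of linear equations on planar slices, where nondegeneracy follows from a topological argument.

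**Lemma 3 (Planar solutions with nondegenerate Hessian).** *Let $B\subset\mathbb R^2$ be an open disk centered at the origin, and let $a$ be a smooth field of positive definite matrices on $\overline B$. The solution of*

$$
a:D^2w=0\quad\text{in }B,\qquad w=y_1y_2\quad\text{on }\partial B
$$

*satisfies $\det D^2w<0$ in $B$.*

*Proof.* By the equation, $D^2w$ is either zero or indefinite at each point. Suppose that $D^2w(y_0)=0$, and let $h$ be $w$ minus its tangent affine function at $y_0$. Then $a:D^2h=0$. On $\partial B$, the function $h$ is a trigonometric polynomial of degree exactly two, so it has at most four zeros there.

A nonzero solution of a second-order elliptic equation with smooth coefficients cannot vanish to infinite order at an interior point [1]. Hence the Taylor series of $h$ at $y_0$ begins with a nonzero homogeneous polynomial $h_m$ of degree $m\ge3$. It satisfies $a(y_0):D^2h_m=0$, so it is harmonic after a linear change of variables. There are therefore $2m$ short segments issuing from $y_0$ on which $h$ has alternating strict signs away from $y_0$.

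Two positive segments cannot lie in the same component of $\{y\in\overline B:h>0\}$. Otherwise, initial parts of them could be completed to a Jordan curve on which $h\ge0$. This curve would enclose part of a negative segment, contrary to the minimum principle. The same argument applies to the negative segments.

Thus $\{y\in\overline B:h\ne0\}$ has at least six components. Each meets $\partial B$, by the maximum principle. So $h$ has at least six zeros on $\partial B$, a contradiction. ∎

**Theorem 2 (Every uniformly convex residual occurs).** *Let $d\ge3$, and let $\Omega\subset\mathbb R^d$ be smooth and uniformly convex. Let $\rho\in C^\infty(\overline\Omega)$ be uniformly convex and vanish on $\partial\Omega$, and let $k$ be even with $2\le k\le d-1$. Then there are smooth data $f>0$ and $\varphi$, and a function $u\in C^\infty(\overline\Omega)$ with trace $\varphi$, such that:*

*(i) problem (1) has a unique smooth convex solution;*

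*(ii) $u$ is a strict local minimizer of $J$ and satisfies (9);*

*(iii) the residual of $u$ is $\rho$, and $D^2u$ is invertible with exactly $k$ negative eigenvalues at every point.*

*Proof.* By Proposition 2 and [3], it suffices to construct a smooth solution of (8) whose Hessian has $k$ negative eigenvalues.

Extend $R:=D^2\rho$ to a smooth field of positive definite matrices on $\mathbb R^d$ that equals $I$ outside a compact set. The extension need not be a Hessian. Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $R_{yy}$ be the upper left $2\times2$ block of $R$. Choose disks $B\Subset B'$ centered at the origin such that

$$
\overline\Omega\subset Z:=B\times\mathbb R^{d-2}.
$$

Let $S$ be a diagonal matrix of size $d-2$ with entries $\pm1$, exactly $k-1$ of them negative.

*Step 1: the planar slices.* For each $z$, let $w_0(\cdot,z)$ solve

$$
\operatorname{cof}R_{yy}:D_y^2w_0=0\quad\text{in }B',\qquad w_0=y_1y_2\quad\text{on }\partial B' .
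$$

Solutions of this linear problem depend smoothly on the parameter $z$, and $w_0=y_1y_2$ for large $|z|$. Put $W:=D_y^2w_0$. By Lemma 3 and compactness, $\det W$ is negative and bounded away from zero on $\overline Z$. For $2\times2$ matrices, $\operatorname{cof}R_{yy}:W=\operatorname{cof}W:R_{yy}$. Therefore

$$
\operatorname{tr}(W^{-1}R_{yy})=0 . \tag{10}
$$

*Step 2: an approximate solution.* Let $w_1$ be smooth on $\overline Z$ and independent of $z$ for large $|z|$; it is chosen below. For small $t>0$, set

$$
u_t:=\frac{z\cdot Sz}{2t}+w_0+tw_1,\qquad M_t:=D^2u_t,
$$

$$
P_t:=\operatorname{diag}(I_2,\,tI_{d-2}),\qquad Q_t:=\operatorname{diag}(tI_2,\,I_{d-2}).
$$

With $C_t:=D_yD_z(w_0+tw_1)$, we have

$$
P_tM_t=\begin{pmatrix}W+tD_y^2w_1&C_t\\ tC_t^{T}&S+tD_z^2(w_0+tw_1)\end{pmatrix}.
$$

This matrix is polynomial in $t$. At $t=0$ it is block triangular and uniformly invertible on $\overline Z$. Hence $N_t:=(P_tM_t)^{-1}$ is smooth in $(x,t)$ up to $t=0$, with bounded derivatives of every order. Since $P_tQ_t=tI$ and $M_t$ is symmetric,

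$$
M_t^{-1}=N_tP_t,\qquad M_t^{-1}Q_t=tN_t,\qquad Q_tM_t^{-1}=tN_t^T. \tag{11}
$$

Now $N_0P_0=\operatorname{diag}(W^{-1},0)$, and the derivative of $N_tP_t$ at $t=0$ is

$$
N_0\operatorname{diag}(0,I_{d-2})-N_0\,\partial_t(P_tM_t)\big|_{t=0}\operatorname{diag}(W^{-1},0).
$$

The only contribution of $w_1$ to this derivative is $-\operatorname{diag}(W^{-1}D_y^2w_1W^{-1},0)$. Using (10), we obtain

$$
\operatorname{tr}(M_t^{-1}R)=t\,\bigl[g-(W^{-1}R_{yy}W^{-1}):D_y^2w_1\bigr]+O(t^2),
$$

where $g$ is smooth, does not depend on $w_1$, and is constant for large $|z|$.

The matrix $W^{-1}R_{yy}W^{-1}$ is positive definite. For each $z$, choose $w_1(\cdot,z)$ so that the bracket vanishes in $B$, with $w_1=0$ on $\partial B$. This function has the properties assumed above. Taylor's formula in $t$ then gives

$$
\operatorname{tr}(M_t^{-1}R)=t^2g_t, \tag{12}
$$

with $g_t$ bounded in $C^1(\overline Z)$ uniformly in $t$.

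*Step 3: an exact solution.* We seek

$$
u(y,z)=u_t(y,z)+t^2h(y,\zeta),\qquad \zeta:=z/t .
$$

Let $H$ be the Hessian of $h$ in the variables $(y,\zeta)$. By (11),

$$
D^2u=M_t+Q_tHQ_t=M_t(I+tN_tHQ_t).
$$

Apply the identity $(I+Y)^{-1}=I-Y+(I+Y)^{-1}Y^2$ with $Y=tN_tHQ_t$, and use (11) again. This gives

$$
(D^2u)^{-1}=M_t^{-1}-t^2N_tHN_t^T+t^3(I+tN_tHQ_t)^{-1}N_tHQ_tN_tHN_t^T .
$$

By (12), the equation $\operatorname{tr}((D^2u)^{-1}R)=0$ becomes

$$
a_t:D^2h=g_t+t\,q_t(D^2h), \tag{13}
$$

where

$$
a_t:=N_t^TRN_t,\qquad q_t(H):=\operatorname{tr}\bigl[(I+tN_tHQ_t)^{-1}N_tHQ_tN_tHN_t^TR\bigr].
$$

All coefficients are evaluated at $(y,t\zeta)$. As functions of $(y,\zeta)\in\overline Z$ they are bounded in $C^1$, and $a_t$ is uniformly elliptic, with constants independent of small $t$.

Fix $\alpha\in(0,1)$, and let $b$ be the radius of $B$. For bounded $F\in C^{0,\alpha}(\overline Z)$, the problem

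$$
a_t:D^2h=F\quad\text{in }Z,\qquad h=0\quad\text{on }\partial Z
$$

has a unique bounded solution, and $\|h\|_{C^{2,\alpha}}\le K\|F\|_{C^{0,\alpha}}$ with $K$ independent of $t$. Indeed, a multiple of $b^2-|y|^2$ bounds the solutions on finite truncations of $Z$. The local Schauder estimates, in the interior and at the lateral boundary [5, Chapter 6], then give existence and the bound. Uniqueness follows by comparison with small multiples of $|\zeta|^2+C(b^2-|y|^2)$, which is a supersolution for large $C$.

Consider the closed ball of radius $K(1+\sup_t\|g_t\|_{C^{0,\alpha}})$ in $C^{2,\alpha}(\overline Z)$. For small $t$, a Neumann series in the algebra $C^{0,\alpha}$ shows that $h\mapsto q_t(D^2h)$ is bounded and Lipschitz on this ball, uniformly in $t$. Map $h$ to the solution with right-hand side $g_t+tq_t(D^2h)$. For small $t$, this map preserves the ball and is a contraction.

Its fixed point solves (13) and is bounded in $C^{2,\alpha}$ independently of $t$. For small $t$, equation (13) is elliptic at this solution. Thus $h$ is smooth in $Z$ by interior regularity [5, Lemma 17.16], and $u\in C^\infty(\overline\Omega)$.

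*Step 4: the signature.* As $t\to0$,

$$
P_t^{1/2}\,D^2u\,P_t^{1/2}\longrightarrow\operatorname{diag}(W,S)\qquad\text{uniformly on }\overline\Omega .
$$

The limit is invertible and has $1+(k-1)=k$ negative eigenvalues. By Sylvester's law of inertia, the same holds for $D^2u$ when $t$ is small. Since $k$ is even, $\det D^2u>0$. This proves (8). ∎

### 4.4. Trial families and other residual norms

These minimizers cannot be removed by enlarging the trial family.

**Corollary 1 (Parameterized trial functions).** *Let $u$, $f$ and $\varphi$ be as in Proposition 2.*

*(i) If $\theta\mapsto u_\theta$ is continuous into $u+X$ and $u_{\theta^*}=u$, then $\theta^*$ is a local minimizer of $\theta\mapsto J(u_\theta)$ with positive loss.*

*(ii) If $V\subset X$ is finite-dimensional, then $u$ is a nondegenerate local minimizer on $u+V$, and it attracts nearby trajectories of the gradient flow. Such a spurious minimizer persists under sufficiently small $L^2$ perturbations of $f$, where the allowed size may depend on $V$.*

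*Proof.* Part (i) follows from (9). The same inequality gives $D^2J(u)[v,v]\ge2c\int|\nabla v|^2$, so the Hessian on $V$ is positive definite. This implies asymptotic stability. The loss is smooth in $(v,f)\in V\times L^2(\Omega)$, so persistence follows from the implicit function theorem. ∎

In Example 2, part (ii) applies to the polynomials of degree at most $n$ with trace $\varphi$, for every $n\ge2$.

The mechanism is also not specific to the $L^2$ norm, since the second inequality in (9) concerns only the determinant. Give $H^{-1}(\Omega)$ the norm dual to $\|\nabla\cdot\|_{L^2}$, so that $\langle-\Delta\rho,e\rangle_{H^{-1}}=\int\rho\,e$. Take $f:=\det D^2u+\beta\Delta\rho$ with $\beta>0$. The residual of $u$ is then $-\beta\Delta\rho$, and

$$
\tfrac12\|-\beta\Delta\rho+e(v)\|_{H^{-1}}^2\ \ge\ \tfrac12\|\beta\Delta\rho\|_{H^{-1}}^2+\beta c\int_\Omega|\nabla v|^2\,dx
$$

for the same variations $v$. In particular, the quadratic polynomial in (2) is a spurious strict local minimizer of the $H^{-1}$ loss on the unit ball for every constant $f>4$.

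## 5. Conditions that exclude spurious minimizers

Proposition 1 gives two answers to Q3 that hold in every dimension.

**Proposition 3 (Flat points and convex trial functions).** *Let $d\ge2$.*

*(i) Suppose that the second fundamental form of $\partial\Omega$ vanishes at some regular point, and that (1) has a uniformly convex solution $u^*\in C^2(\overline\Omega)$. Then every $C^3(\overline\Omega)$ critical point of $J$ equals $u^*$.*

*(ii) Suppose that $\Omega$ is smooth and uniformly convex. If a convex $u\in C^3(\overline\Omega)$ is a local minimizer of $J$ among convex functions with trace $\varphi$, then $u$ solves (1).*

*Proof.* (i) Let $u$ be a critical point, and let $x_0$ be the flat point. Since $u-u^*$ vanishes on $\partial\Omega$, its tangential Hessian is a multiple of the second fundamental form. So the tangential blocks of $D^2u(x_0)$ and $D^2u^*(x_0)$ agree and are positive definite.

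The determinant of this block is $U\nu\cdot\nu$, and Lemma 1(i) gives $r(x_0)=0$. Then $\det D^2u(x_0)>0$, so $D^2u(x_0)$ is positive definite by Sylvester's criterion. Thus $x_0\in G_+$. By Proposition 1, $u$ is a uniformly convex solution.

The difference $u-u^*$ solves a homogeneous linear equation with the positive definite coefficient matrix $\int_0^1\operatorname{cof}D^2\bigl(su+(1-s)u^*\bigr)\,ds$. It vanishes by the maximum principle.

(ii) A small variation whose Hessian is supported in a compact subset of $G_+$ preserves convexity. Hence $u$ is stationary in $G_+$. If $G_+\ne\emptyset$, Proposition 1 applies.

Otherwise $r\le-\lambda$ everywhere, because a positive semidefinite matrix with positive determinant is positive definite. Choose a uniformly convex $v\in X$. For small $t>0$, the function $u+tv$ is convex and

$$
\det D^2u<\det D^2(u+tv)<f\qquad\text{on }\overline\Omega .
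$$

Then $J(u+tv)<J(u)$, a contradiction. ∎

Part (i) applies to the square considered in [4]. When $f$ is continuous and positive on the closed square and a convex $C^2(\overline\Omega)$ solution exists, no convexity assumption on the critical point is needed. It applies equally to the cube, although Example 3 gives spurious minimizers on smooth domains that exhaust a cube.

## 6. Conclusion

The local minima of the Monge–Ampère residual are governed by the signatures that a Hessian with positive determinant can have. In the plane, such a Hessian is definite. This forces a spurious $C^3$ critical point to degenerate along the boundary, where any point of positive curvature makes it unstable.

From dimension three on, the Hessian can be indefinite. A critical point with positive Hessian determinant is then a strict local minimizer whenever its residual is uniformly convex and vanishes on the boundary. Every smooth uniformly convex domain carries such minimizers for suitable data. They persist in every admissible trial family that contains them, while a convexity constraint removes them.

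Two questions are not settled here. We have not shown that the data producing spurious minimizers in function space contain an open set; Corollary 1 gives persistence only in each fixed finite-dimensional trial space. The planar instability argument uses $C^3$ regularity, and we do not know whether it extends to critical points that are merely $C^2$.
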